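# Which Combinations of Controllers Can Be Learned? A Characterization of Online Agnostic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is given $M$ black-box controllers for an unknown Markov decision process and a class $\Pi$ of rules for choosing among them. It must compete with the best rule, using only episodes run from the initial distribution. We determine exactly which classes of deterministic rules can be learned from polynomially many episodes. The condition is that three combinatorial parameters be polynomially bounded: the Natarajan dimension, the spanning capacity, and a new scale-sensitive parameter, the *isolation dimension*. This settles the problem of characterizing online agnostic PAC reinforcement learning, posed by Jia et al. (2023). We also show that their sufficient condition, the sunflower property, is not necessary. For the softmax mixtures of Zaki et al. (2022), at horizons $H$ above a constant multiple of $M$, we show that the minimax number of episodes is $(\Theta(H/M))^{(M-1)/2}\varepsilon^{-2}$, up to one logarithmic factor.

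## 1. Introduction

When a system is too large to learn from scratch, it is natural to reuse existing controllers and learn only how to combine them. The cost of learning should then depend on the class of combinations and not on the number of states.

Zaki et al. (2022) pursue this idea for state-independent mixtures, using policy gradient and actor-critic methods. Their global guarantees are conditional. One needs a positive-advantage assumption and a lower bound on the iterates, and the other carries additive approximation errors. They suggest state-dependent choice of controllers as the next step. We address the question behind this programme:

> For which classes of combination rules can the best rule be learned from few trials, with no assumption on the MDP?

For deterministic rules, this is the agnostic PAC reinforcement learning (RL) problem. Jia et al. (2023) solved it for a learner with a simulator, where the answer is the *spanning capacity* of the class. They showed that this answer fails for a learner that can only run episodes, and left that case open.

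**Overview of the approach.** An online learner can reuse data in two ways. At a frequently visited state, it can splice together pieces of different episodes. Across a stretch of rarely visited states, it can reuse an episode for every rule that agrees with the whole stretch. Neither helps when many rules behave differently from one another on many disjoint stretches. The isolation dimension measures the largest such configuration. We prove that every such configuration defeats all learners. We also prove that, given bounded Natarajan dimension and spanning capacity, there is no other obstruction.

**Our Contributions.**

- We give upper and lower bounds for *every* class of deterministic rules on *every* finite layered state space (Theorem 4.1). They characterize polynomial learnability (Corollary 4.2).
- We deduce that improper learning, proper learning and simultaneous evaluation of all rules are polynomially possible for exactly the same classes.
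- We exhibit a polynomially learnable class whose sunflower parameters are exponential (Proposition 4.3). Whether the sunflower property is necessary was recorded as open by Krishnamurthy et al. (2025).
- We find the minimax rate for softmax mixtures (Theorem 5.1). We also give a simpler characterization for finite classes of randomized rules that read only features of the state (Proposition 5.3).

**Related Work (brief).**

**Agnostic policy learning.** Kearns et al. (1999) gave bounds exponential in the horizon. Jia et al. (2023) introduced the spanning capacity $C$ and showed that online sample complexity is not bounded by any polynomial in $C$, $H$, $\log|\Pi|$ and $1/\varepsilon$. Their algorithm POPLER is polynomial under the additional sunflower property; see also Li (2025). Our estimator adapts POPLER's policy-specific Markov reward process. POPLER is given its exploration policies in advance. We select them from data, in the explore-or-stop style of Kearns and Singh (2002).

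**Lower bounds.** Hiding a combination lock among states that rarely repeat is an idea used by Sekhari et al. (2021) and Jia et al. (2023). Krishnamurthy et al. (2025) and Li (2026) add decoys to defeat learners with resets. These works design the class and the state space to suit the proof. We must work with whichever ones are given.

**General decision making.** The decision-estimation coefficient (Foster et al., 2021) gives bounds for any model class. Its upper bound includes a model estimation cost, which for the class of all MDPs grows with the number of states.

**Mixtures of controllers.** Banijamali et al. (2019) study planning with a known model. Peshkin and Mukherjee (2001) proposed exploring with the distribution of Shtarkov (1987), and obtained importance weights of order $H^{k/2}$ for smooth $k$-parameter classes. The upper bound in Theorem 5.1 uses their idea. Eldowa et al. (2024) bound regret by an information capacity of a policy set with known outcome distributions.

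## 2. Motivating Examples

### 2.1 A Single Corridor

Let there be two controllers and one state per time step, and let $\Pi$ contain all $2^H$ sequences of choices. No two rules generate the same episode. Learning is still easy, because every episode visits the same states, so each step can be estimated separately.

### 2.2 Many Corridors

Now take many parallel copies of this corridor. Each rule is *active* in some corridors, where it plays its own codeword, and it chooses a default controller elsewhere. If the MDP starts in a random corridor, the learner may never see a state twice.

Difficulty now depends on the pattern of activity. Suppose that $D$ rules are each active in a sizeable fraction of the same $D$ corridors. We will show that, for large $D$, learning then takes a number of episodes growing like $\sqrt D$. Suppose instead that rules are the points of a finite plane, corridors are its lines, and a rule is active on the lines through it. Then learning is polynomial, although every corridor carries $2^H$ codewords.

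## 3. Problem Statement and Notation

Fix a finite state space $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$ with nonempty layers. Invoking controller $m\in[M]$ at a state induces a reward law and a law for the state in the next layer. We therefore treat $[M]$ as the action set. Every MDP with $M$ actions arises in this way.

An MDP consists of these laws and an initial distribution on $\mathcal S_1$. Rewards are nonnegative and total at most $1$ in every episode. The expected total reward of a policy $\pi$ is $V^\pi$.

**Improper Learning.** A *rule* is a map $\mathcal S\to[M]$. The learner knows a nonempty class $\Pi$ of rules. It runs $n$ episodes adaptively and outputs a policy $\hat\pi$. Both its exploration and its output may be randomized and history dependent. Let $n(\Pi,\varepsilon)$ be the least $n$ for which some learner achieves, on every MDP,
$$\mathbb P\Big(V^{\hat\pi}\ge \max_{\pi\in\Pi}V^\pi-\varepsilon\Big)\ge \frac34 .$$

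A *path* is a sequence $(s_u,m_u,\dots,s_v,m_v)$ over consecutive layers. A rule $\pi$ *agrees* with the path if $\pi(s_h)=m_h$ for all its steps. Every rule agrees with the empty path.

**Two known parameters.** The *spanning capacity* $C$ is the largest number of pairs $(s,m)$ in one layer that rules of $\Pi$ can reach, over all MDPs with a deterministic initial state and deterministic transitions. In particular, $A(s):=\{\pi(s):\pi\in\Pi\}$ has at most $C$ elements.

The *Natarajan dimension* $d$ is taken within layers. It is the largest size of a subset $U$ of one layer with the following property. Each $s\in U$ can be assigned two distinct controllers so that all $2^{|U|}$ selections among them are realized by rules of $\Pi$.

**The Isolation Dimension.** A *track* on a window $[u,v]\subseteq[H]$ consists of:

- a set of states $G\subseteq \mathcal S_u\cup\dots\cup\mathcal S_v$;
- a start in $(G\cap\mathcal S_u)\cup\{\mathrm{exit}\}$;
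- a successor in $(G\cap\mathcal S_{h+1})\cup\{\mathrm{exit}\}$ for each $s\in G\cap\mathcal S_h$ with $h<v$ and each $m\in[M]$.

A rule run from the start either exits or completes a path on $[u,v]$. Given a list $\pi_1,\dots,\pi_D$, the rule $\pi_i$ is *isolated* in a track if it completes a path with which no $\pi_j$, $j\ne i$, agrees.

**Definition 3.1.** For $0<\alpha\le1$, the *isolation dimension* $D_\alpha$ is the largest $D$ for which there exist

- a list of $D$ rules from $\Pi$, with repetitions allowed, and
- $D$ tracks on a common window, with pairwise disjoint state sets,

such that the rule is isolated in the track for at least $\alpha D^2$ of the rule–track pairs. For $\alpha>1$, set $D_\alpha=0$.

For $\alpha\le 1$ we have $1\le D_\alpha<\infty$, since there are at most $|\Pi||\mathcal S|$ isolated pairs. The definition involves no rewards and no probabilities.

## 4. Learning with Selection Rules

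We first describe the algorithm. It maintains a list of rules and a set $Z$ of frequently visited states, called *anchors*. The *runs* of an episode are its maximal stretches of non-anchor states, together with the controllers chosen there. An episode is *covered* if each of its runs agrees with some listed rule. Different runs may use different listed rules.

Set
$$\beta=\frac\varepsilon5,\qquad \alpha=\frac{\varepsilon}{40CH^2},\qquad D=D_\alpha+1,\qquad T=\Big\lceil \frac{32CH^4D}{\beta}\Big\rceil,\qquad \theta=\frac\beta T. \tag{1}$$

> **Algorithm 1: Cover-and-Stitch**
>
> Choose any $\pi_1\in\Pi$ and set $Z_0=\emptyset$. For $t=1,\dots,T-1$:
>
> 1. Run $\pi_t$ for $b$ episodes. Form $Z_t$ by adding to $Z_{t-1}$ all states of empirical frequency at least $\theta/2$.
> 2. Sample the continuation under each of $\pi_1,\dots,\pi_t$, both from the start of an episode and from each pair $(z,m)$ with $z\in Z_t$ and $m\in A(z)$.
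> 3. For every $\pi\in\Pi$, splice these samples to get an estimate $\hat c^\pi$ of the probability that its episode is covered, and an estimate $\hat W^\pi$ of its value.
> 4. If some $\pi$ has $\hat c^\pi<1-2\beta$, set $\pi_{t+1}=\pi$. Otherwise stop and return a maximizer of $\hat W^\pi$.
>
> If the loop ends without stopping, return $\pi_1$.

Appendix B specifies the batch size $b$ and the estimators. Step 2 reaches an anchor by rerunning the rule that discovered it, so no simulator is needed.

**Sample Complexity Guarantees.**

**Theorem 4.1 (Main theorem).** *There is an absolute constant $c$ such that the following hold for every class $\Pi$ and every $\varepsilon\in(0,1/8]$.*

*(a) The minimax sample complexity satisfies*
$$n(\Pi,\varepsilon)+1\ \ge\ \max\Big\{\frac C2,\ \frac d4,\ \varepsilon\sqrt{D_{8H\varepsilon}}\Big\}.$$

*(b) For any $\delta\in(0,1)$, Algorithm 1 uses at most*
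$$\Big(\frac{CH(d+1)\,D_{\varepsilon/(40CH^2)}}{\varepsilon}\Big)^{c}\log\frac2\delta$$
*episodes. On every MDP, with probability at least $1-\delta$, it returns a rule of $\Pi$ within $\varepsilon$ of the best, and $|\hat W^\pi-V^\pi|\le\varepsilon$ for all $\pi\in\Pi$.*

Neither bound depends explicitly on $|\mathcal S|$, $M$ or $|\Pi|$.

**Corollary 4.2 (Characterization).** *Let $(\Pi_k)_{k\ge1}$ be classes of rules, where $\Pi_k$ has horizon at most $k$. The following are equivalent.*

1. *Some learner, possibly improper, learns $\Pi_k$ from $\mathrm{poly}(k,1/\varepsilon)$ episodes.*
2. *Some learner with output in $\Pi_k$ does so.*
3. *With probability $3/4$, all values $V^\pi$, $\pi\in\Pi_k$, can be estimated simultaneously within $\varepsilon$ from $\mathrm{poly}(k,1/\varepsilon)$ episodes.*
4. *$C(\Pi_k)$ and $d(\Pi_k)$ are at most $\mathrm{poly}(k)$, and $D_\alpha(\Pi_k)\le\mathrm{poly}(k,1/\alpha)$.*

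*Proof.* Clearly $3\Rightarrow2\Rightarrow1$. Part (a), at $\varepsilon=1/8$ and at $\varepsilon=\alpha/(8H)$, gives $1\Rightarrow4$. Part (b) gives $4\Rightarrow3$. ∎

The isolation dimension cannot be dropped from part (b), by the superpolynomial lower bound of Jia et al. (2023).

**Comparison to the sunflower property.** A $(K,L)$-*sunflower* has $K$ deterministic Markov *core* policies and, for each $\pi\in\Pi$, a *petal* of at most $L$ states. Every path with which $\pi$ agrees must either agree with a core policy or meet the petal of $\pi$.

**Proposition 4.3.** *Every $(K,L)$-sunflower has $D_\alpha\le(K+L)/\alpha$. On the other hand, for every $H$ there is a class with two controllers and*
$$d\le2H,\qquad C\le6H^3,\qquad D_\alpha\le16H^6/\alpha^2,$$
*which is a $(K,L)$-sunflower only if $K+L\ge2^H$.*

So Theorem 4.1 recovers polynomial learnability for the classes handled by POPLER, and it also applies to classes where POPLER's guarantee is exponential.

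**Technical Challenges.** **(1)** Standard hard instances use look-alike "good" and "bad" states to conceal the learner's mistakes. An arbitrary state space need not contain such pairs. We instead make failures visible, and add decoy tracks indexed by the time of the *last* mistake. The visible failure time then carries no information about the secret rule (Lemma A.1). **(2)** The length of the list in Algorithm 1 must be bounded in an arbitrary stochastic MDP. We show that a long list yields many disjoint deterministic tracks that isolate many rules (Lemma B.1).

## 5. Learning with Randomized Mixtures

A softmax mixture draws a controller independently at each step from a fixed, positive probability vector $p$ on $[M]$. This class is defined on every state space. Let $n_{\rm mix}(M,H,\varepsilon)$ be its minimax sample complexity over all finite layered MDPs of horizon $H$. The comparator is the supremum over mixtures, and any output policy is allowed.

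**Theorem 5.1 (Softmax mixtures).** *There are absolute constants $c_0,c_1,c_2>0$ such that, for $M\ge2$, $H\ge c_0M$ and $\varepsilon\in(0,1/8]$,*
$$\Big(\frac{c_1H}{M}\Big)^{\frac{M-1}2}\frac1{\varepsilon^2}\ \le\ n_{\rm mix}(M,H,\varepsilon)\ \le\ \Big(\frac{c_2H}{M}\Big)^{\frac{M-1}2}\frac{\log(H/\varepsilon)}{\varepsilon^2}.$$

**Remark 5.2.** The hard instances pay only at step $H$. With $H=\lfloor1/(1-\gamma)\rfloor$, discounting multiplies all their values by $\gamma^{H-1}\ge1/e$. Hence no method finds a near-best mixture in every discounted MDP from $\mathrm{poly}(M,1/(1-\gamma),1/\varepsilon)$ samples, even with restarts. Qualifications like those in the guarantees of Zaki et al. (2022) are unavoidable.

For state-dependent mixing, let $\Pi$ be a finite class of maps from a feature set to distributions on $[M]$. An *instance* is any finite layered MDP of horizon $H$ with a known map from states to features. Let $n^*(\Pi,\varepsilon)$ be the minimax sample complexity over all instances.

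Let $N_\alpha$ be the largest $N$ for which some instance admits $\pi_1,\dots,\pi_N\in\Pi$ and disjoint sets $E_1,\dots,E_N$ of full-length paths with $\sum_i\mathbb P^{\pi_i}(E_i)\ge\alpha N$.

**Proposition 5.3.** *For $\varepsilon\in(0,1/8]$,*
$$\varepsilon^2N_{4\varepsilon}-1\ \le\ n^*(\Pi,\varepsilon)\ \le\ O\big(N_{\varepsilon/10}^2\,\varepsilon^{-2}\log(2N_{\varepsilon/10}|\Pi|)\big).$$

This case is much easier than Theorem 4.1, because the adversary may store the whole history in the state.

## A. Proof of Theorem 4.1(a)

Fix a successful learner that uses $n$ episodes. Append one more episode in which $\hat\pi$ is run, and put $N=n+1$. The expected reward of this last episode is $\mathbb E V^{\hat\pi}$.

### A.1 Spanning capacity and Natarajan dimension

Take a deterministic MDP in which $\Pi$ reaches $C$ pairs in one layer. Place reward $1$ on one of these pairs, chosen uniformly. Until that pair is found, the interaction is the same as with zero rewards, and each episode tries at most one of the pairs. So $\mathbb EV^{\hat\pi}\le N/C$. The best rule has value $1$, so success gives $\mathbb EV^{\hat\pi}\ge\frac34\cdot\frac78=\frac{21}{32}$. Thus $N\ge C/2$.

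Next suppose $d\ge1$. Let every episode visit a uniformly random state of the set $U$ in the definition of $d$. At each state of $U$, reward one of its two controllers, chosen by an independent fair coin. The best rule has value $1$. The last episode visits a previously seen state of $U$ with probability at most $n/d$. Hence $\frac{21}{32}\le\frac12+\frac n{2d}$, which gives $n\ge d/4$.

### A.2 Isolation dimension

In this subsection let $D=D_{8H\varepsilon}$, and suppose for a contradiction that $D>N^2/\varepsilon^2$. Take rules $\pi_1,\dots,\pi_D$ and tracks on a window $[u,v]$ that witness $D$.

**Preparing the tracks.** Pick a track in which some rule completes a path. Use the states of that path as *sinks*, one in each layer of the window. Replace that track by the empty track, whose start is exit. The sinks now lie outside all tracks.

This loses at most $D\le\varepsilon D^2$ isolated pairs, so at least $7H\varepsilon D^2$ remain. Let $I$ be the set of indices $i$ such that $\pi_i$ is isolated in at least $4H\varepsilon D$ tracks. Then $7H\varepsilon D^2\le |I|D+4H\varepsilon D^2$, so
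$$|I|\ge3\varepsilon D. \tag{2}$$

All MDPs below pass through one fixed state in each layer outside the window. At layer $u$, the episode enters the start of a uniformly random track. An exit leads to the sink of the corresponding layer, and the episode then follows the sinks to the end of the window.

**The hard instances.** Fix $i\in I$. Give each track an independent label $\ell$, uniform on $\{u-1,\dots,v-1\}$. The labels are drawn once and are part of the MDP.

Suppose the learner chooses $m$ at a state $s$ of a track, in a layer $h<v$. Call this a *deviation* if $m\ne\pi_i(s)$. The step *passes* in exactly three cases:

- $h<\ell$;
- $h=\ell$ and the step is a deviation;
- $h>\ell$ and the step is not a deviation.

A passing step follows the successor map of the track. Any other step exits.

If a track isolates $\pi_i$ and has label $u-1$, put reward $1$ on the last pair of the path of $\pi_i$ in it. All other rewards are zero. The tracks are disjoint, so each choice of labels defines an MDP.

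**Lemma A.1 (Last deviation).** *For $u-1\le h\le v-1$ and any pattern of deviations in layers $u,\dots,h$, exactly $v-h$ labels pass all these steps.*

*Proof.* All $v-1-h$ labels greater than $h$ pass. Among the labels at most $h$, exactly one passes. It is the layer of the last deviation, or $u-1$ if there was no deviation. ∎

Define the *null MDP* as follows. It has zero rewards. At a track state in layer $h<v$, it follows the successor map with probability $(v-h)/(v-h+1)$ and exits otherwise. It does not depend on $i$. By Lemma A.1, on a first visit to a track, the states and controllers have the same law under a random label as in the null MDP.

**The learner rarely sees a reward.** Let $E_i$ be the set of episodes that follow the full path of $\pi_i$ in a track that isolates $\pi_i$. By the definition of isolation, the sets $E_i$ are disjoint. A track with label $u-1$ exits at any deviation before layer $v$, so in instance $i$ only episodes in $E_i$ can be rewarded.

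Let $\mathcal B_i$ be the event that, among the $N$ episodes, some track is drawn twice or some episode lies in $E_i$. Labels of distinct tracks are independent. So every transcript outside $\mathcal B_i$ has the same probability in instance $i$, averaged over labels, as in the null MDP. Therefore $\mathcal B_i$ also has the same probability in both, and this probability bounds $\mathbb E V^{\hat\pi}$ in instance $i$.

In the null MDP, a track repeats with probability at most $N^2/(2D)$, and at most $N$ of the sets $E_i$ are hit. Draw $i$ uniformly from $I$. By (2),
$$\mathbb EV^{\hat\pi}\le\frac{N^2}{2D}+\frac{N}{3\varepsilon D}. \tag{3}$$

**The secret rule is good.** The quantity $DV^{\pi_i}$ counts the tracks that isolate $\pi_i$ and have label $u-1$. There are at most $H$ possible labels, so this count is binomial with mean at least $4\varepsilon D$. Chebyshev's inequality gives $\mathbb P(V^{\pi_i}<2\varepsilon)\le1/(\varepsilon D)$.

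If the learner succeeds, then either $V^{\pi_i}<2\varepsilon$ or $V^{\hat\pi}\ge\varepsilon$. By Markov's inequality, (3), and $D>N^2/\varepsilon^2$,
$$\frac34\le\frac1{\varepsilon D}+\frac{N^2}{2\varepsilon D}+\frac N{3\varepsilon^2D}<\varepsilon+\frac\varepsilon2+\frac13<\frac34 .$$
This contradiction proves $N\ge\varepsilon\sqrt{D_{8H\varepsilon}}$. ∎

## B. Proof of Theorem 4.1(b)

Fix an MDP and use the parameters in (1).

### B.1 The list is short

**Lemma B.1.** *There are no rules $\pi_1,\dots,\pi_T\in\Pi$ and sets $Z_0\subseteq\dots\subseteq Z_{T-1}\subseteq\mathcal S$ with both of the following properties.*

1. *For $t<T$, the set $Z_t$ contains every state that $\pi_t$ visits with probability at least $\theta$.*
2. *For $t\le T$, with probability at least $\beta$, the episode of $\pi_t$ has a nonempty run, relative to $Z_{t-1}$, with which none of $\pi_1,\dots,\pi_{t-1}$ agrees.*

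*Proof.* Suppose they exist. We construct a configuration of size $D>D_\alpha$ that satisfies Definition 3.1. Put
$$\varphi=\frac\beta{4H^2},\qquad \eta=\frac{\varphi}{4HD}.$$
Then $\alpha=\varphi/(2C)$ and $T\ge8CH^2D/\varphi$.

*Step 1: fix the randomness of the MDP.* Draw an initial state and, independently, one successor for every pair $(s,m)$, as in Kearns et al. (1999) and Ng and Jordan (2000). Call the resulting deterministic system $\omega$. Since the MDP is layered, the path of any rule in $\omega$ has the same law as its path in the MDP.

Let $R(\omega)$ be the set of states reached in $\omega$ by rules of $\Pi$. It has at most $C$ states per layer. Define
$$B=\{s:\mathbb P(s\in R(\omega))>\eta\}.$$
Then $|B|\le CH/\eta=4CH^2D/\varphi\le T/2$.

*Step 2: find a window that avoids $B$.* Call $t$ *exceptional* if $\pi_t$ visits some state of $B\setminus Z_{t-1}$ with probability at least $\theta$. By property 1, that state cannot serve for a later index. So at most $|B|\le T/2$ indices are exceptional.

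For any other $t$, the rule $\pi_t$ visits $B\setminus Z_{t-1}$ with probability at most $\theta|B|\le\beta/2$. Runs avoid $Z_{t-1}$. So, with probability at least $\beta/2$, the episode has a run as in property 2 that also avoids $B$.

Given a window, let $\sigma(t,\omega)$ be the part of the path of $\pi_t$ in $\omega$ that lies in the window. Call $t$ *fresh in $\omega$* if $\sigma(t,\omega)$ avoids $B$ and no $\pi_j$ with $j<t$ agrees with it. There are at most $H^2$ windows. We can therefore fix a window $[u,v]$ such that, for $t$ uniform on $[T]$ and independent of $\omega$,
$$\mathbb P(t\text{ is fresh in }\omega)\ge\frac12\cdot\frac\beta2\cdot\frac1{H^2}=\varphi. \tag{4}$$

*Step 3: a rule agrees with few fresh paths.* Fix $\omega$. Distinct fresh indices have distinct paths $\sigma(t,\omega)$, since otherwise the earlier rule would agree with the path of the later one. These paths start at no more than $C$ states. From each starting state, a given rule agrees with exactly one path of $\omega$ across the window. Hence
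$$\text{each rule agrees with }\sigma(t,\omega)\text{ for at most }C\text{ fresh indices }t. \tag{5}$$

*Step 4: sample the configuration.* Independently draw systems $\omega_1,\dots,\omega_D$ and uniform indices $t_1,\dots,t_D\in[T]$. For each $k$, also draw $x_k$ uniformly from $R(\omega_k)\cap\mathcal S_u$.

Let $G_k$ consist of the states in the window that lie in $R(\omega_k)$ and in no $R(\omega_{k'})$ with $k'\neq k$. Track $k$ has state set $G_k$, start $x_k$, and the successors of $\omega_k$. Any start or successor outside $G_k$ is replaced by exit. These tracks are disjoint.

Consider the list $\pi_{t_1},\dots,\pi_{t_D}$, and write $\sigma=\sigma(t_i,\omega_k)$. The $i$-th rule is isolated in track $k$ whenever all of the following hold:

- (i) $t_i$ is fresh in $\omega_k$;
- (ii) no $\pi_{t_j}$ with $j\ne i$ agrees with $\sigma$;
- (iii) $\sigma$ avoids $R(\omega_{k'})$ for all $k'\ne k$;
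- (iv) $\sigma$ starts at $x_k$.

By (4), event (i) has probability at least $\varphi$. By (5), the probability that (i) holds and (ii) fails is at most $DC/T\le\varphi/4$.

Under (i), the path $\sigma$ has at most $H$ states, all outside $B$. The other systems are independent of $(t_i,\omega_k)$. So the probability that (i) holds and (iii) fails is at most $DH\eta=\varphi/4$.

Given all systems and indices, (iv) has probability at least $1/C$.

Each pair is thus isolated with probability at least $\varphi/(2C)=\alpha$. Some outcome has at least $\alpha D^2$ isolated pairs, which contradicts $D>D_\alpha$. ∎

### B.2 The estimators

Fix a stage $t$ and write $Z=Z_t$. A *source* is either the start of an episode, denoted $\top$, or a pair $(z,m)$ with $z\in Z$ and $m\in A(z)$.

The *leg* from a source consists of the source step, if there is one, and the possibly empty run that follows it. The *end* of the leg is the next anchor, or $\bot$ if the episode finishes first. The reward of a leg lies in $[0,1]$. Call its run *listed* if one of $\pi_1,\dots,\pi_t$ agrees with it.

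Let $\mathbb P^\pi_y$ be the law of the leg from source $y$ when $\pi$ is followed during the run. For $e\in Z\cup\{\bot\}$, define
$$F^\pi(y,e)=\mathbb P^\pi_y(\text{run listed},\ \text{end}=e),\qquad g^\pi(y)=\mathbb E^\pi_y\big[\text{leg reward}\cdot\mathbf 1\{\text{run listed}\}\big].$$

A leg whose run agrees with two rules has the same probability, and the same reward law, under both. Splitting according to the first listed rule that agrees with the run gives
$$F^\pi(y,e)=\sum_{j\le t}\mathbb P_y^{\pi_j}\big(\pi\text{ agrees with the run, no }\pi_i\text{ with }i<j\text{ does, end}=e\big). \tag{6}$$

Attach to each sampled leg a Bernoulli bit whose mean is the leg reward. Then $g^\pi(y)$ satisfies (6) with "end $=e$" replaced by "bit $=1$". We define $\hat F^\pi$ and $\hat g^\pi$ by replacing each probability with its frequency among $b$ legs drawn from $\mathbb P_y^{\pi_j}$.

To draw these legs from $y=(z,m)$, run the rule that discovered $z$. If it reaches $z$, choose $m$ and then follow $\pi_j$. Make $\lceil8b/\theta\rceil$ attempts and keep the first $b$ successes. If there are fewer than $b$, abort and return $\pi_1$. For $y=\top$, simply run $\pi_j$.

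For $z\in Z\cup\{\top\}$, let $y=(z,\pi(z))$ if $z\in Z$, and $y=\top$ otherwise. Set $c^\pi(\bot)=1$ and $W^\pi(\bot)=0$. Going backwards through the layers, define
$$c^\pi(z)=\sum_eF^\pi(y,e)\,c^\pi(e),\qquad W^\pi(z)=g^\pi(y)+\sum_eF^\pi(y,e)\,W^\pi(e). \tag{7}$$

By the Markov property, $c^\pi:=c^\pi(\top)$ is the probability that the episode of $\pi$ is covered. Likewise, $W^\pi:=W^\pi(\top)$ is the expected reward collected before the first leg with an unlisted run. Hence
$$V^\pi-(1-c^\pi)\le W^\pi\le V^\pi. \tag{8}$$

Anchors are reachable, so all values in (7) lie in $[0,1]$. We compute $\hat c^\pi$ and $\hat W^\pi$ from (7) using $\hat F^\pi$ and $\hat g^\pi$, clipping to $[0,1]$ at each step.

### B.3 Accuracy and sample size

Each stage adds at most $2H/\theta$ anchors, so $|Z|\le\bar z:=2HT/\theta$. The algorithm therefore uses at most $J=T+T^2(1+C\bar z)$ batches. Put
$$\xi=\frac{\beta}{4HT(\bar z+1)}\le\frac\theta4 .$$

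We use two standard facts.

- **Vapnik–Chervonenkis inequality** (Devroye et al., 1996, Theorem 12.5). Suppose a family of events has at most $\Gamma$ traces on any $b$ points. Then all frequencies in an i.i.d. sample of size $b$ are within $\xi$ of their probabilities, except with probability $8\Gamma e^{-b\xi^2/32}$.
- **Natarajan's lemma** (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). A class of maps from $b$ points to $C$ labels with Natarajan dimension at most $d$ has at most $(bC^2)^d$ members.

Relabel each $A(s)$ as a subset of $[C]$ and apply Natarajan's lemma in each layer. For fixed $y$ and $j$, the events in (6) and their reward versions then have at most $(\bar z+2)(bC^2)^{dH}$ traces on $b$ legs. The events "the episode visits $s$" have at most $bH+1$ traces on $b$ episodes. Let $\Gamma$ be the sum of these two bounds.

Choose $b$ so that $J\big(8\Gamma e^{-b\xi^2/32}+e^{-b/4}\big)\le\delta$. Since $C,H,T,\bar z\le1/\xi$, it suffices to take
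$$b=O\Big(\xi^{-2}\Big[(d+1)H\log\frac{d+1}{\xi}+\log\frac1\delta\Big]\Big).$$
The total number of episodes is at most $J\lceil8b/\theta\rceil$. By (1), this has the form claimed in the theorem.

Suppose the frequencies in Step 1 are $\xi$-accurate. Then every state that $\pi_t$ visits with probability at least $\theta$ is added to $Z_t$. Also, every added state is visited by $\pi_t$ with probability at least $\theta/4$. A Chernoff bound then shows that a batch of attempts yields fewer than $b$ legs with probability at most $e^{-b/4}$. The retained legs are i.i.d. by the Markov property.

Apply these bounds to each batch in turn, conditionally on the past. With probability at least $1-\delta$, no batch aborts and all frequencies are $\xi$-accurate. Assume this event from now on.

For all $\pi$ and $y$, both $\sum_e|\hat F^\pi(y,e)-F^\pi(y,e)|$ and $|\hat g^\pi(y)-g^\pi(y)|$ are at most $T(\bar z+1)\xi=\beta/(4H)$. Before clipping, and with $\pi$ and $y$ suppressed,
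$$\hat W(z)-W(z)=(\hat g-g)+\sum_e\big(\hat F(e)-F(e)\big)\hat W(e)+\sum_eF(e)\big(\hat W(e)-W(e)\big).$$
We have $\sum_eF(e)\le1$, and clipping does not increase the error. So the error grows by at most $\beta/(2H)$ at each of the $H+1\le 2H$ levels. The same argument applies to $\hat c$. Thus, at every stage and for all $\pi\in\Pi$,
$$|\hat W^\pi-W^\pi|\le\beta,\qquad|\hat c^\pi-c^\pi|\le\beta. \tag{9}$$

### B.4 Completing the proof

By (9), each rule appended in Step 4 is uncovered with probability greater than $\beta$. So it satisfies property 2 of Lemma B.1. The rule $\pi_1$ satisfies that property trivially, since $Z_0=\emptyset$. Property 1 was verified in B.3. Hence the list never reaches length $T$, and the algorithm stops.

When it stops, (9) gives $1-c^\pi\le3\beta$ for every $\pi\in\Pi$. By (8) and (9),
$$V^\pi-4\beta\le\hat W^\pi\le V^\pi+\beta .$$
All estimates are therefore within $\varepsilon$, and a maximizer of $\hat W^\pi$ is within $5\beta=\varepsilon$ of the best rule. ∎

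## C. Proof of Proposition 4.3

Consider a configuration of size $D$ at level $\alpha$ for a $(K,L)$-sunflower. In each track, at most $K$ completed paths agree with a core policy. Each petal meets at most $L$ tracks. So $\alpha D^2\le KD+LD$, which proves the first claim.

**The class.** Let $q=2^H$, and identify the field $\mathbb F_q$ with $\{0,1\}^H$. Layer $h$ has one state $(\lambda,h)$ for each of the $q^2$ nonvertical lines $\lambda$ in $\mathbb F_q^2$. The controllers are $0$ and $1$. Each point $(x,y)$ defines a rule
$$\pi_{x,y}(\lambda,h)=\begin{cases}x_h,&(x,y)\in\lambda,\\0,&\text{otherwise.}\end{cases}$$
There are at most $q^2$ rules, so $d\le2H$.

**It is not a small sunflower.** The $q$ points of a line $\lambda$ give $q$ distinct paths through the states $(\lambda,1),\dots,(\lambda,H)$. The core agrees with at most $K$ of them. There are $q^2$ lines and $q^2$ points. So some point has at least $q-K$ lines on which no core policy agrees with its path. These paths have disjoint states, and its petal must meet them all. Hence $L\ge q-K$.

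**Spanning capacity.** Run the rules in any deterministic MDP or track. Say that a point is in phase $0$, $1$ or $2$ if its rule has so far chosen controller $1$ on no line, on exactly one line, or on at least two lines.

- Points in phase $0$ follow the all-zero path, which meets at most $H$ lines.
- A point in phase $1$ last chose $1$ at some $(\lambda,h')$, where $\lambda$ is one of those lines. That state determines its current position. This gives at most $H^2$ positions per layer.
- A point enters phase $2$ by choosing $1$ on a line $\lambda'\ne\lambda$ in some layer $h''$. The triple $(\lambda,h',h'')$ determines $\lambda'$, and the point is $\lambda\cap\lambda'$. So at most $H^3$ points ever enter phase $2$.

Each layer thus has at most $1+H^2+H^3$ reached states, and $C\le6H^3$.

**Isolation dimension.** Take a configuration of size $D$ at level $\alpha$. The listed rules that are isolated somewhere correspond to distinct points. Call this set of points $P$.

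In each track, at most one isolated rule finishes in phase $0$, and at most $H^3$ finish in phase $2$. Those finishing in phase $1$ lie on a line met by the all-zero path of the track. There are at most $HD$ such lines in total. Each occurs in at most $H$ tracks, because the tracks are disjoint.

Let $n_\lambda=|P\cap\lambda|$. Two points lie on at most one line, so $\sum_\lambda n_\lambda(n_\lambda-1)\le D^2$. Over these lines, Cauchy–Schwarz gives $\sum_\lambda n_\lambda\le HD+D\sqrt{HD}$. Therefore
$$\alpha D^2\le(1+H^3)D+H\big(HD+D\sqrt{HD}\big)\le4H^3D^{3/2},$$
and so $D\le16H^6/\alpha^2$. ∎

## D. Proofs for Randomized Mixtures

### D.1 Proof of Theorem 5.1

Write $r=M-1$. For a controller sequence $w\in[M]^H$, let $n_m(w)$ count the occurrences of $m$, and let $p^w=\prod_mp_m^{n_m(w)}$.

**Lower bound.** Draw $p_1,\dots,p_r$ independently and uniformly from $(0,1/r)$, and let $p_M=1-\sum_{m\le r}p_m$. Define
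$$E_p=\Big\{w:\sum_{m\le r}\big(n_m(w)/H-p_m\big)^2\le4/H\Big\}.$$
Under mixture $p$, this sum has mean at most $1/H$. So $E_p$ has probability at least $3/4$.

The unit ball of $\mathbb R^r$ has volume at most $(18/r)^{r/2}$, and the prior has density $r^r$. Hence, for every fixed $w$, the prior probability that $w\in E_p$ is at most
$$\kappa:=(72r/H)^{r/2}.$$
Take $c_0\ge 1$ large enough that $\kappa\le1/16$.

Let the state record the counts so far. In instance $p$, the only reward is at the last step, and it is Bernoulli with mean $\frac12+2\varepsilon\mathbf 1\{w\in E_p\}$. In the null instance, the mean is always $\frac12$.

Mixture $p$ has value at least $\frac12+\frac32\varepsilon$ in instance $p$. So success requires $\mathbb P^{\hat\pi}(E_p)\ge\frac14$. In the null instance, this event has probability at most $4\kappa$ on average over $p$, by Markov's inequality.

In the null instance, the expected number of episodes in $E_p$, averaged over $p$, is at most $n\kappa$. The Kullback–Leibler divergence from $\mathrm{Ber}(\frac12)$ to $\mathrm{Ber}(\frac12+2\varepsilon)$ is $-\frac12\log(1-16\varepsilon^2)\le11\varepsilon^2$. The chain rule and the inequalities of Pinsker and Jensen give
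$$\frac34\le4\kappa+\sqrt{11\varepsilon^2n\kappa/2}.$$
Thus $n\ge1/(22\kappa\varepsilon^2)$, as required.

**Upper bound.** Let $\Sigma=\sum_w\max_pp^w$, with the maximum over the closed simplex. In each episode, play a sequence drawn from $\mu(w)=\max_pp^w/\Sigma$. If $Y$ is the total reward, then $Yp^w/\mu(w)$ is unbiased for the value of mixture $p$. It lies in $[0,\Sigma]$ and has second moment at most $\Sigma$.

By coupling, the value is $H$-Lipschitz in $p$ under total variation distance. So it suffices to estimate values within $\varepsilon/4$ on an $\varepsilon/(2H)$-net of positive vectors. Such a net has log-cardinality $O(M\log(H/\varepsilon))$. By Bernstein's inequality, $O(\Sigma M\varepsilon^{-2}\log(H/\varepsilon))$ episodes suffice.

It remains to bound $\Sigma$. Let $a(j)=j^je^{-j}/j!$, with $a(0)=1$. For $j\ge1$ we have $a(j)\le1/(2\sqrt j)\le\binom{2j}j4^{-j}$. The numbers $\binom{2j}j4^{-j}$ have generating function $(1-x)^{-1/2}$. Therefore
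$$\Sigma=\frac{H!\,e^H}{H^H}\sum_{n_1+\dots+n_M=H}\ \prod_ma(n_m)\ \le\ e\sqrt H\,\frac{\Gamma(H+M/2)}{H!\,\Gamma(M/2)}\ \le\ \frac{e\sqrt H\,(2H)^{M/2-1}}{\Gamma(M/2)},$$
where $\Gamma$ is now the Gamma function. By Stirling's formula, the last expression is $(O(H/M))^{r/2}$. The extra factor $M$ is absorbed into $c_2^{r/2}$. ∎

### D.2 Proof of Proposition 5.3

**Lower bound.** Take a witness for $N=N_{4\varepsilon}$. Replace each state by the path leading to it, keeping its feature. At least $2\varepsilon N$ indices $i$ have $\mathbb P^{\pi_i}(E_i)\ge2\varepsilon$. Choose one of them uniformly, and pay reward $1$ exactly on $E_i$. As in A.1, $\mathbb EV^{\hat\pi}\le(n+1)/(2\varepsilon N)$. Success requires $\mathbb EV^{\hat\pi}\ge3\varepsilon/4$. So $n+1\ge\varepsilon^2N$.

**Upper bound.** Put $\beta=\varepsilon/5$ and $N=N_{\beta/2}$. For a full-length path $\tau$, let $\pi(\tau)$ be the product of the probabilities that $\pi$ gives to the controllers along $\tau$. Given a list $\pi_1,\dots,\pi_t$, call $\tau$ *covered for $\pi$* if $\pi(\tau)\le\sum_{j\le t}\pi_j(\tau)$. Let $c^\pi$ be the probability under $\pi$ of a covered path, and let $W^\pi$ be the expected reward collected on covered paths. Then (8) holds.

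Start with any $\pi_1$, and allow at most $N$ stages. In each episode of stage $t$, run a uniformly chosen listed rule. On covered paths, the importance weight $t\pi(\tau)/\sum_j\pi_j(\tau)$ is at most $t$. By Bernstein's inequality, $O(t\beta^{-2}\log(2N|\Pi|))$ episodes at stage $t$ give (9) at all stages with probability at least $3/4$. Apply Step 4 of Algorithm 1. On stopping, the output is $\varepsilon$-optimal as in B.4.

Suppose the list reaches length $k$. Each $\pi_t$ gives probability at least $\beta$ to
$$U_t=\Big\{\tau:\pi_t(\tau)>\sum_{j<t}\pi_j(\tau)\Big\}.$$
Put $\tau$ in $E_t$ if $t$ is the last index with $\tau\in U_t$. For such a path, $\sum_{j:\tau\in U_j}\pi_j(\tau)\le2\pi_t(\tau)$. Multiplying by the initial and transition probabilities of $\tau$ and summing over paths gives $\sum_t\mathbb P^{\pi_t}(E_t)\ge\beta k/2$. Hence $k\le N$, and the algorithm stops within $N$ stages. Summing the batch sizes completes the proof. ∎

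## E. Discussion

Polynomial learnability of a class of deterministic rules is decided by three combinatorial quantities. The Natarajan dimension accounts for generalization across states. The spanning capacity accounts for exploration when a simulator is available. The isolation dimension accounts for the further cost of being unable to return to a state.

The results have three limitations. First, Theorem 4.1 does not determine the exponent of the sample complexity: the constant $c$ is large, and the two bounds evaluate $D_\alpha$ at scales that differ by a factor of $320CH^3$. Second, Algorithm 1 searches over $\Pi$, so its guarantee is statistical and not computational. Third, our results for randomized rules take the worst case over state spaces. A characterization for arbitrary randomized classes on a fixed state space remains open.
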